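\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\err}{err}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Binf}{\mathcal{B}_\infty}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\title{Bounded Similarity Matching without Corners:\\
An Exact Separation Condition and Optimal Sample Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bounded Similarity Matching (BSM) leads to neural networks that separate bounded
sources with local learning rules. Its separation theorem assumes that the data
contain all $2^d$ corners of the source domain. Later guarantees assume that the
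data are sufficiently scattered. We replace both assumptions by a strictly weaker
condition, and show that it is necessary and sufficient for separation that holds
for all source bounds and survives the addition of binary sources. We then show
that BSM separates $d$ independent bounded sources, symmetric or not, from $O(d)$
samples, even when sufficient scattering fails at every sample size. Separation is
exact if the sources attain their peaks with positive probability. For uniform
sources the error after $T$ samples is $O(d/T)$, which we prove to be minimax
optimal.
\end{abstract}

\noindent\textbf{Index Terms:} Similarity Matching, Bounded Component Analysis,
Identifiability, Sufficient Scattering, Sample Complexity.

\section{Introduction}

A method for blind source separation needs a guarantee that its solutions are the
sources. For bounded sources, such guarantees rest on the samples reaching far
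enough into the source domain. This paper asks how far they must reach, and how
many samples that takes.

Similarity matching derives networks with local learning rules from optimization
problems, and it was used for nonnegative sources in \cite{PMC}. Erdogan and
Pehlevan \cite{EP} introduced Bounded Similarity Matching (BSM) for uncorrelated
sources with unknown bounds. Their theorem states that its global optima are
perfect separators if the scaled sources visit every corner of the cube
$\Binf=[-1,1]^d$. This takes at least $2^d$ samples.

Boundedness also underlies range-based separation \cite{Pham} and Bounded Component
Analysis \cite{Cruces,Erdogan}. For the determinant maximization (Det-Max)
criterion, which needs no whitening, Tatli and Erdogan \cite{TE} relaxed the corner
assumption to \emph{sufficient scattering}: the convex hull of the samples contains
the unit ball and is tangent to it only on the coordinate axes. See also \cite{HH}.
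This is the weakest assumption of its kind that we know of, and the later networks
\cite{BPE,BGIB} rely on it. It has probability zero for continuous sources, because
it requires samples on the facets of $\Binf$. For strongly skewed sources it fails
even for the whole support.

We make two contributions. First, we characterize the sample sets that BSM separates
regardless of the bounds and of appended binary sources (Theorem~\ref{thm:exact}).
Sufficient scattering is one special case, and a small cluster of $d+1$ points at a
single corner is another. Second, we prove that $O(d)$ samples suffice for
independent bounded sources, with an error governed by the mass near their peaks
(Theorem~\ref{thm:random}). For uniform sources the error is of order $d/T$, with a
matching lower bound and no logarithmic gap (Theorem~\ref{thm:lower}). For
comparison, the optimal rate of independent component analysis under moment
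assumptions is $\sqrt{d/T}$ \cite{AY}. Rates of order $1/T$ at a jump of a density
are classical in fixed dimension \cite{IH}, and $d+O(1)$ samples are known to
suffice for sources known to be equiprobable bits \cite{SHL}. We also correct the
cost function in the theorem of \cite{EP}.

\section{BBSS Setting}
\label{sec:setting}

We use the blind bounded source separation (BBSS) model of \cite{EP}.
\begin{itemize}
\item There are $d\ge2$ uncorrelated sources. Their centered, unit-variance versions
are $\bar s_t=\Pi\tilde s_t$, where $\tilde s_t\in\Binf$, $\Pi=\diag(b)$, and the
bounds $b_j\ge1$ are unknown.
\item The whitened mixtures are $x_t=\Theta\bar s_t$, with $\Theta$ orthogonal and
unknown. The matrices $X$, $\tilde S$ and $Y$ have columns $x_t$, $\tilde s_t$ and
the outputs $y_t\in\R^d$.
\item The finite set of scaled samples is $\cS=\{\tilde s_t\}$, and its peak function
is
\[
h(u)=\max_t|u^\top\tilde s_t| .
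\]
\end{itemize}
The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. The letter
$P$ always denotes a signed permutation matrix. A square matrix is \emph{monomial}
if each row and each column has exactly one nonzero entry.

\section{BSM: An Exact Condition for Separation}
\label{sec:exact}

We study BSM in the form
\begin{equation}\tag{BSM}
\underset{Y,\,D}{\text{minimize}}\ \ \tr D
\quad\text{subject to}\quad
X^\top X=Y^\top DY,\quad -1\le Y\le1,\quad D\succ0\ \text{diagonal}.
\end{equation}
A \emph{perfect separator} is a pair $Y=P\tilde S$, $D=P\Pi^2P^\top$. It is feasible
and has cost $\|b\|^2$.

The cost printed in \cite{EP} is $\sum_iD_{ii}^2$, and with that cost the theorem
stated there is false. Take $b=(6,1)$, with all four corners present. The outputs
$(6\tilde s^{(1)}\pm\tilde s^{(2)})/7$ with $D=\frac{49}{2}I$ are feasible and cost
$1200.5$, while a perfect separator costs $1297$. The proof in \cite{EP} drops a
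square root, and what it establishes is the statement for $\tr D$. When the bounds
are equal, as for identically distributed sources, Cauchy--Schwarz shows that every
optimum of the printed cost has $\tr D\le\|b\|^2$. In that case our separation
guarantees hold for the printed cost too.

The equality constraint says that $D^{1/2}Y=G\Pi\tilde S$ for an orthogonal matrix
$G$, which is unique if $\cS$ spans $\R^d$. Let $u_1,\dots,u_d$ be the rows of
$\Phi=G\Pi$. The box constraint reads $D_{ii}\ge h(u_i)^2$, so for spanning $\cS$
the problem is to
\begin{equation}\label{eq:reduced}
\text{minimize}\ \ \sum_ih(u_i)^2\quad\text{subject to}\quad\sum_iu_iu_i^\top=\Pi^2 .
\end{equation}
The minimum is attained, by compactness. The constraint gives
\begin{equation}\label{eq:trace}
\sum_iu_i^\top Ru_i=\tr(R\Pi^2)=\|b\|^2
\qquad\text{for every symmetric $R$ with unit diagonal.}
\end{equation}
The argument of \cite{EP} uses this identity with $R=I$. Our results come from the
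freedom to choose the off-diagonal entries.

Call a symmetric matrix $R$ with unit diagonal a \emph{certificate} for $\cS$ if
\[
u^\top Ru\le h(u)^2\qquad\text{for all }u\in\R^d .
\]
Call $u$ a \emph{contact vector} if equality holds. A positive semidefinite
certificate describes an ellipsoid, possibly flat, that lies in the convex hull of
$\pm\cS$ and touches every facet of $\Binf$.

We say that a sample set is \emph{separable} if, for every positive vector of
bounds, all global optima of BSM are perfect separators. A common scaling of the
bounds has no effect, so the restriction $b_j\ge1$ is immaterial here.

\begin{theorem}\label{thm:exact}
Let $\cS\subset\Binf$ be finite and span $\R^d$. The following are equivalent.
\begin{enumerate}
\item[(a)] The set $\cS$ is separable, and so is $\cS\times\{\pm1\}^m$ for every
$m\ge1$.
\item[(b)] The set $\cS\times\{\pm1\}^{m}$ is separable for $m=(d-1)(d-2)/2$.
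\item[(c)] The set $\cS$ has a certificate for which every invertible $d\times d$
matrix with orthogonal columns, whose rows are contact vectors, is monomial.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{ap:exact}.
\end{proof}

Sufficient scattering says that $\max_tu^\top\tilde s_t\ge\|u\|$, with equality only
on the axes. It therefore gives (c) with $R=I$, and so does the corner assumption.
Both assumptions pass from $\cS$ to $\cS\times\{\pm1\}$. Theorem~\ref{thm:exact}
shows that (c) is the weakest assumption with this closure property that guarantees
separability. For $d=2$ it is equivalent to separability of $\cS$ itself.

\section{BSM with Random Samples: Optimal Rates}
\label{sec:random}

For continuous sources a finite sample misses the peaks, so we measure the residual
interference of the transfer matrix $G$ by
\[
\err(G)=\min_P\frac1d\sum_{i=1}^d\|(G-P)_{i,:}\| .
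\]
Let $\pi:[0,1]\to[0,1]$ satisfy $\pi(\eps)>0$ for $\eps>0$. A random vector
$z\in\Binf$ has \emph{peak profile} $\pi$ if its coordinates are independent, have
mean zero, and satisfy
\[
\Pr(z_j\ge1-\eps)\ge\pi(\eps)\qquad\text{for all $j$ and all }\eps\in[0,1].
\]
Only one endpoint is involved. Any independent, bounded, nonconstant sources have a
peak profile, once each $b_j$ is taken as small as possible and the signs are chosen
suitably. If their laws come from a fixed finite list, then $\pi$ and an upper bound
on the $b_j$ can be chosen independently of $d$.

We also allow perturbed mixtures $x_t=\Theta(\bar s_t+n_t)$, with arbitrary
$\|n_t\|\le\xi\le1$. A feasible point then has $D^{1/2}y_t=G(\bar s_t+n_t)$ with $G$
orthogonal. The choice $G=I$, $D=(\Pi+\xi I)^2$ is feasible.

\begin{theorem}\label{thm:random}
For every profile $\pi$ and every $\beta\ge1$ there is a constant $C=C(\pi,\beta)$
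with the following property. Let $1\le b_j\le\beta$, and let $\eps\in[0,1]$ satisfy
$\pi(\eps)>0$. Suppose that $\cS$ contains
\[
T\ \ge\ C\,d/\pi(\eps)
\]
independent draws of a vector with peak profile $\pi$. Any other samples may be
arbitrary points of $\Binf$. Then, with probability at least $1-e^{-d}$, every
feasible point with $\tr D\le\|b+\xi\one\|^2$, and so every global optimum of BSM,
satisfies
\[
\err(G)\le C(\eps+\xi).
\]
If $\eps=\xi=0$, every such point is a perfect separator.
\end{theorem}
\begin{proof}
See Appendix~\ref{ap:random}.
\end{proof}

Sources with $\pi(0)>0$ are thus separated exactly from $O(d)$ samples. This order
cannot be improved for the recovery of $\Theta$: if $T\le d-2$, it can be rotated
freely on the orthogonal complement of the samples. If $\pi(\eps)$ is of order
$\eps^\alpha$, the noiseless error is $O((d/T)^{1/\alpha})$. Uniform sources have
$\pi(\eps)=\eps/2$ and hence error $O(d/T)$. No method does better.

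\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ such that the following holds for $d\ge12$. Let
$\tilde s_1,\dots,\tilde s_T$ be independent and uniform on $\Binf$, and let
$\xi=0$. For every estimator $W=W(X)\in\R^{d\times d}$ there is an orthogonal
$\Theta$ such that
\[
\Pr\big(\err(W\Theta)\ge c\min\{1,d/T\}\big)\ge1/2 .
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{ap:lower}.
\end{proof}

Exact whitening is part of the model of \cite{EP}, but for symmetric sources the
rate does not depend on it. Det-Max maximizes $\det(YY^\top)$ over linear images $Y$
of the centered, unwhitened mixtures, subject to $-1\le Y\le1$. It is the criterion
behind the two-layer similarity matching network of \cite{BPE}.

\begin{proposition}\label{prop:det}
Let the samples be as in Theorem~\ref{thm:random}, with symmetrically distributed
coordinates, $\eps\le1/2$, no noise, and $C=C(\pi)$ large enough. Let the mixing
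matrix be any matrix of full column rank. With probability at least $1-e^{-d}$,
every Det-Max optimum $Y=\Psi\tilde S$ satisfies $\err(\hat\Psi)\le63\eps$, where
$\hat\Psi$ is $\Psi$ with its rows normalized.
\end{proposition}
\begin{proof}
See Appendix~\ref{ap:det}.
\end{proof}

Like the theorem of \cite{EP}, these results concern the batch problem. They do not
address the convergence of the online network. We have not optimized the constants,
and the one in Theorem~\ref{thm:random} is large.

\section{Examples}

\subsection{A Cluster at One Corner}
If $\one\in\cS$, then $R=\one\one^\top$ is a certificate. So one corner already
makes the perfect separators optimal. Now let
$\cS=\{\one,\one-\gamma e_1,\dots,\one-\gamma e_d\}$ with $0<\gamma<1/9$. A contact
vector with $\one^\top u\ge0$ satisfies $\one^\top u-\gamma u_j\le\one^\top u$ for
all $j$, so it is nonnegative. An invertible nonnegative matrix with orthogonal
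columns is monomial, which is the fact behind nonnegative independent component
analysis \cite{Plumbley}. Hence (c) holds, and these $d+1$ points are separable.

They are not sufficiently scattered, and Det-Max fails on them. Indeed, with
$J=\one\one^\top/d$, the matrix $\frac13\big(J+\gamma^{-1}(I-J)\big)$ maps $\cS$
into $\Binf$ and has determinant $3^{-d}\gamma^{1-d}>1$.

\subsection{Digital Sources}
Independent sources with $M\ge3$ equally spaced, equiprobable levels have the
profile $\pi\equiv1/M$. By Theorem~\ref{thm:random}, $O(d)$ samples give perfect
separation. Each sample is a corner with probability $(2/M)^d$, so for large $d$
such data typically contain no corner at all.

\subsection{Spike Trains}
\label{sec:spikes}
Let the sources be independent on--off signals, each on with probability
$\lambda<1-1/\sqrt2$. The scaled sources take the values $1$ and $-\nu$, where
$\nu=\lambda/(1-\lambda)<\sqrt2-1$. Then $h(e_j-e_l)\le1+\nu<\sqrt2$, so the samples
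are never sufficiently scattered in $\Binf$. Theorem~\ref{thm:random} nevertheless
gives perfect separation from $O(d)$ samples.

This does not follow from Theorem~\ref{thm:exact}. Testing on $e_j-e_l$ shows that
any certificate has $R_{jl}\ge\kappa:=1-(1+\nu)^2/2>0$, and so
$h(\one)^2\ge\kappa d^2$. By Hoeffding's inequality this has probability at most
$2Te^{-\kappa d/2}$. A single certificate thus needs exponentially many samples, and
separation for the actual bounds is a weaker property than (a). The proof of
Theorem~\ref{thm:random} therefore builds a different $R$ for each competing
solution.

\appendix

\section{Proof of Theorem~\ref{thm:exact}}
\label{ap:exact}

Suppose that $R$ is a certificate. By \eqref{eq:trace}, every feasible point has
\[
\tr D\ \ge\ \sum_ih(u_i)^2\ \ge\ \|b\|^2 ,
\]
and perfect separators attain this value. Hence:
\begin{quote}
($*$) A feasible point is optimal if and only if every $u_i$ is a contact vector and
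$D_{ii}=h(u_i)^2$.
\end{quote}
Also $h(e_j)=1$, because $1=R_{jj}\le h(e_j)^2\le1$.

\paragraph{(c) implies (a).}
At an optimum, $\Phi=G\Pi$ is invertible, has orthogonal columns, and has contact
vectors as rows. So it is monomial, and $G=P$. Then ($*$) gives $D=P\Pi^2P^\top$ and
$Y=P\tilde S$. Thus $\cS$ is separable.

It remains to check that $\cS\times\{\pm1\}^m$ also satisfies (c). Its peak function
at $(u,u')$ is $h(u)+\|u'\|_1$. The gap for the matrix $R\oplus I$ is
\[
\big(h(u)^2-u^\top Ru\big)+2h(u)\|u'\|_1+\big(\|u'\|_1^2-\|u'\|^2\big).
\]
All three terms are nonnegative, and $h(u)>0$ for $u\ne0$. So $R\oplus I$ is a
certificate. Its contact vectors are $(u,0)$ with $u$ a contact vector of $R$, and
$(0,u')$ with $u'$ on an axis. An invertible matrix with such rows is, after a row
permutation, block diagonal with square blocks. If its columns are orthogonal, both
blocks are monomial.

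\paragraph{(a) implies (b).} This is immediate.

\paragraph{(b) implies (c).}
Suppose first that there is no certificate. Each $u$ defines the linear inequality
\[
2\sum_{j<l}R_{jl}u_ju_l\le h(u)^2-\|u\|^2
\]
in the off-diagonal entries of $R$, where here $u_j$ denotes a coordinate. The
inequalities for $u=e_j\pm e_l$ force $|R_{jl}|\le1$. By compactness, some finite
subsystem is infeasible. Apply Farkas' lemma and absorb the multipliers into the
vectors, using homogeneity. We obtain finitely many vectors $v_i$ such that
\begin{equation}\label{eq:frame}
\sum_iv_iv_i^\top\ \text{is diagonal},\qquad\sum_ih(v_i)^2<\sum_i\|v_i\|^2 .
\end{equation}
Take such a family of smallest size, and let $d'$ be the number of coordinates on
which it is supported. Condition \eqref{eq:frame} depends only on a sum of vectors
of dimension $\binom{d'}2+1$. By Carath\'eodory's theorem for cones, the family has
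at most that many members.

Append $e_j$ for each unused coordinate. This preserves \eqref{eq:frame}, since
$h(e_j)\le1$. The family now has at most $\binom{d'}2+1+d-d'\le d+m$ members, and we
pad it to $d+m$ with zero vectors. The matrix with these rows is $G_0\diag(b)$,
where $b$ is positive and $G_0$ has orthonormal columns.

Complete $G_0$ to an orthogonal matrix $[G_0\ G_1]$, and give the $m$ appended
sources the bound $\tau>0$. This matrix has cost
\[
\sum_i\big(h(v_i)+\tau\|(G_1)_{i,:}\|_1\big)^2
\]
in \eqref{eq:reduced}. By \eqref{eq:frame}, for small $\tau$ this is less than
$\|b\|^2$, hence less than the cost of a perfect separator. This contradicts (b).

So a certificate exists. Let $\Phi$ be an invertible matrix with orthogonal columns
whose rows are contact vectors. Apply ($*$) to $R\oplus I$, with the column norms of
$\Phi\oplus I$ as bounds. It shows that $\Phi\oplus I$ is optimal. By (b) it is a
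perfect separator, and since the samples span, $\Phi$ is monomial. \qed

\section{Proof of Theorem~\ref{thm:random}}
\label{ap:random}

Put $a=\pi(1/2)/4$. For $v\in\R^d$, let $p\ge q$ be the larger and the smaller of the
$\ell_1$ norms of its positive and negative parts. Define
\[
H(v)=p+aq,\qquad r(v)=\|v\|_1-\|v\|_\infty,\qquad
\delta(v)=\sqrt{\|v\|^2-\|v\|_\infty^2}.
\]
Then $\|v\|_1/2\le H(v)\le\|v\|_1$, and $\delta(v)$ is the distance from $v$ to the
nearest axis.

\subsection{A Local Substitute for the Corner Certificate}

The matrix $\one\one^\top$ satisfies $(\one^\top v)^2\le H(v)^2$, but its norm is
$d$. The next lemma replaces it by a matrix of bounded norm that works for the rows
of one given $\Phi$.

\begin{lemma}\label{lem:local}
There is $\Delta=\Delta(a,\beta)\ge1$ with the following property. Let all rows and
columns of $\Phi\in\R^{d\times d}$ have norm at most $\beta$. Then there is a
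symmetric $R$ with unit diagonal and $\|R\|\le\Delta$ such that
\begin{equation}\label{eq:local}
H(v)^2\ \ge\ v^\top Rv+\frac{a^2}4\|v\|_1\,r(v)
\end{equation}
whenever $\|v\|_1\ge1/2$ and $v$ is obtained from a row of $\Phi$ by setting any
subset of its entries to zero.
\end{lemma}

\begin{proof}
Let $\eta=a^2/2$ and $M=\lceil16/a^2\rceil$. Define decreasing thresholds by
\[
\tau_1=1,\qquad\Delta_m=(\beta/\tau_m)^4,\qquad\tau_{m+1}=\frac1{4M\Delta_m}.
\]
Let $A_m$ be the symmetric $0/1$ matrix whose $(j,l)$ entry is $1$ exactly when
$j=l$ or some row $i$ has $|\Phi_{ij}|,|\Phi_{il}|\ge\tau_m$. Each row and each
column of $\Phi$ has at most $(\beta/\tau_m)^2$ entries of that size. So each row of
$A_m$ has at most $\Delta_m$ ones, and $\|A_m\|\le\Delta_m$. Set
\[
R=\eta I+\frac{1-\eta}M\sum_{m=1}^MA_m,\qquad\Delta=\Delta_M .
\]
This matrix has unit diagonal, off-diagonal entries in $[0,1-\eta]$, and norm at
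most $\Delta$.

\emph{Case 1: $q\le ap$.} Let $F=p^2+q^2-\|v\|^2\ge0$. This is the sum of $v_jv_l$
over ordered pairs $j\ne l$ of equal sign. Pairs of opposite sign contribute at most
zero to $v^\top Rv$, so $v^\top Rv\le p^2+q^2-\eta F$. Therefore
\[
H(v)^2-v^\top Rv\ \ge\ 2apq-q^2+\eta F\ \ge\ \eta(2pq+F)
=\eta\big(\|v\|_1^2-\|v\|^2\big).
\]
Since $\|v\|^2\le\|v\|_1\|v\|_\infty$, this gives \eqref{eq:local}.

\emph{Case 2: $q>ap$.} Split the terms of $v^\top A_mv$ into three classes according
to $\min\{|v_j|,|v_l|\}$.
\begin{itemize}
\item The minimum is at least $\tau_m$. Every such pair has $(A_m)_{jl}=1$, because
$v$ comes from a row of $\Phi$. These terms sum to
$\big(\sum_{|v_j|\ge\tau_m}v_j\big)^2\le p^2$.
\item The minimum lies in $[\tau_{m+1},\tau_m)$. A pair is in this class for at most
one $m$. Summed over all $m$, these terms contribute at most $\|v\|_1^2$.
\item The minimum is below $\tau_{m+1}$. These terms contribute at most
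$2\Delta_m\tau_{m+1}\|v\|_1=\|v\|_1/(2M)\le\|v\|_1^2/M$.
\end{itemize}
Since $\|v\|_1\le2p$, the average of $v^\top A_mv$ over $m$ is at most $p^2(1+8/M)$.
Using $\|v\|^2\le2p^2$, we obtain
\[
v^\top Rv\le p^2(1+\eta+8/M)\le p^2(1+a^2).
\]
On the other hand, $q>ap$ gives $H(v)^2\ge p^2(1+2a^2)$. The difference is at least
$a^2p^2\ge a^2\|v\|_1^2/4$, which gives \eqref{eq:local}.
\end{proof}

\subsection{The Peak Function of a Random Sample}

The next lemma uses the block decomposition of Montgomery-Smith \cite{MS} and the
small-ball approach to random polytopes, as in \cite{GKKMR}. We apply them to the
samples near each facet separately. We need the $\eps$-net theorem \cite{BEHW} in
the following form. For each $\rho>0$ there is $C_\rho$ such that, for any
distribution on $\R^{d-1}$, a set of at least $C_\rho d$ independent draws meets
every closed halfspace of probability at least $\rho$, except with probability
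$e^{-4d}$.

\begin{lemma}\label{lem:sample}
Let $0<\theta<1$ and $K\ge1$. There are $k$ and $C$, depending only on
$\pi,\theta,K$, such that if $T\ge Cd/\pi(\eps)$, then with probability at least
$1-e^{-d}$ the following holds for all $u\in\R^d$. Let $v$ retain the $\min\{k,d\}$
entries of $u$ of largest magnitude, and let $w=u-v$. Then
\begin{equation}\label{eq:sample}
h(u)\ \ge\ H(v)-\theta r(v)+K\|w\|-\eps\|u\| .
\end{equation}
If the coordinates are symmetrically distributed, $H(v)$ may be replaced by
$\|v\|_1$.
\end{lemma}

\begin{proof}
Let $z$ be one draw. We have $E(z_j)_-=E(z_j)_+\ge2a$, so $\Pr(z_j\le-a)\ge a$. Also
$Ez_j^2\ge a$.

For a unit vector $g$, the variable $Z=g^\top z$ has mean zero, $a\le EZ^2\le1$ and
$EZ^4\le3$. By H\"older's inequality,
\[
EZ_+=\tfrac12E|Z|\ge\tfrac12(EZ^2)^{3/2}(EZ^4)^{-1/2}\ge a^{3/2}/4 .
\]
Put $c_0=a^{3/2}/8$. The Paley--Zygmund inequality for $Z_+$ gives
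\begin{equation}\label{eq:pz}
\Pr(g^\top z\ge c_0\|g\|)\ge c_0^2\qquad\text{for all }g\in\R^d .
\end{equation}

Set $L=\lceil(K/c_0)^2\rceil$ and $k=1+\lceil2L/\theta\rceil$. Fix $u\ne0$. Changing
its sign if needed, assume that the positive part of $v$ has $\ell_1$ norm $p$. Let
$v_j$ be the largest positive entry of $v$. Then
\[
p-v_j\le r(v),\qquad\|w\|_\infty\le r(v)/(k-1).
\]

Distribute the entries of $w$ among $L$ vectors $w^1,\dots,w^L$ with disjoint
supports, always adding the next entry to a vector of currently smallest norm. Their
squared norms differ by at most $\|w\|_\infty^2$. Hence
$\|w^n\|\ge\|w\|/\sqrt L-\|w\|_\infty$ for each $n$, and
\[
c_0\sum_n\|w^n\|\ \ge\ K\|w\|-\tfrac\theta2r(v).
\]

Consider the following events:
\begin{itemize}
\item $z_l\ge1-\theta/2$, for each $l\ne j$ with $v_l>0$;
\item $z_l\le-a$, for each $l$ with $v_l<0$;
\item $(w^n)^\top z\ge c_0\|w^n\|$, for each $n$.
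\end{itemize}
They are independent. By \eqref{eq:pz}, they all occur with probability at least
$\rho=\min\{\pi(\theta/2),a\}^kc_0^{2L}$. When they do,
\begin{equation}\label{eq:half}
\sum_{l\ne j}(v_l+w_l)z_l\ \ge\ H(v)-v_j-\theta r(v)+K\|w\| .
\end{equation}
So \eqref{eq:half} defines a halfspace, or the whole space, in the coordinates other
than $j$, and its probability is at least $\rho$.

For each $j$, Chernoff's bound shows that at least $Cd/2$ draws have
$z_j\ge1-\eps$, except with probability $e^{-Cd/8}$. Given which draws these are,
their other coordinates are independent and keep their original law. Take
$C\ge\max\{32,2C_\rho\}$, apply the $\eps$-net theorem, and take a union bound over
$j$. Except with probability $2de^{-4d}\le e^{-d}$, for every $u$ some draw
satisfies both \eqref{eq:half} and $z_j\ge1-\eps$. That draw gives
\eqref{eq:sample}.

In the symmetric case, choose the sign of $u$ and the index $j$ so that
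$v_j=\|v\|_\infty$, and require $z_l\le-(1-\theta/2)$ for $v_l<0$. The same argument
gives the bound with $\|v\|_1$.
\end{proof}

\subsection{Completion of the Proof}

Take $\Delta$ from Lemma~\ref{lem:local}. Work on the event of
Lemma~\ref{lem:sample} with $\theta=a^2/16$ and $K=12\beta\Delta$. This event does
not depend on the feasible point.

Fix a feasible point as in the theorem. The rows and columns of $\Phi=G\Pi$ have
norms in $[1,\beta]$. Let $R$ be the matrix that Lemma~\ref{lem:local} assigns to
$\Phi$. Decompose a row as $u=v+w$ as in Lemma~\ref{lem:sample}, and put
\[
\hat h(u)=H(v)-\theta r(v)+K\|w\| .
\]
Note that $H(v)-\theta r(v)\ge\|v\|_1/4$. We claim that
\begin{equation}\label{eq:row}
\hat h(u)^2\ \ge\ u^\top Ru+\theta\,\delta(u).
\end{equation}

If $\|w\|>1/2$, the left side is at least $36\beta^2\Delta^2$ and the right side is
at most $\Delta\beta^2+\beta$.

If $\|w\|\le1/2$, then $\|v\|_1\ge1/2$, and \eqref{eq:local} gives
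\[
\big(H(v)-\theta r(v)\big)^2
\ \ge\ v^\top Rv+\Big(\frac{a^2}4-2\theta\Big)\|v\|_1r(v)
\ \ge\ v^\top Rv+\theta r(v).
\]
The cross term in $\hat h(u)^2$ is at least $K\|w\|/4=3\beta\Delta\|w\|$, while
\[
u^\top Ru-v^\top Rv=w^\top R(u+v)\le2\beta\Delta\|w\| .
\]
So $\hat h(u)^2\ge u^\top Ru+\theta r(v)+\|w\|$. Since $\delta(u)\le r(v)+\|w\|$,
this proves \eqref{eq:row}.

Feasibility gives $D_{ii}^{1/2}\ge h(u_i)-\xi$. With \eqref{eq:sample}, this yields
$0\le\hat h(u_i)\le D_{ii}^{1/2}+\xi+\beta\eps$. Sum \eqref{eq:row} over the rows,
and use \eqref{eq:trace} and the triangle inequality:
\[
\|b\|^2+\theta\sum_i\delta(u_i)
\ \le\ \Big(\sqrt{\tr D}+(\xi+\beta\eps)\sqrt d\Big)^2
\ \le\ \Big(\|b\|+(2\xi+\beta\eps)\sqrt d\Big)^2 .
\]
As $\|b\|\le\beta\sqrt d$ and $\eps,\xi\le1$, we get
$\sum_i\delta(u_i)\le C'd(\eps+\xi)$ with $C'=C'(a,\beta)$.

The rows $g_i=\Pi^{-1}u_i$ of $G$ satisfy $\delta(g_i)\le\delta(u_i)$. A row with
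$\delta(g_i)<1/\sqrt2$ has an entry whose square exceeds $1/2$, and it lies within
$\sqrt2\,\delta(g_i)$ of the corresponding $\pm e_j$. Two such rows cannot share the
index $j$, because the columns of $G$ are unit vectors. Complete this assignment
arbitrarily to a signed permutation. Each remaining row has error at most
$2\le2\sqrt2\,\delta(g_i)$. Hence $\err(G)\le2\sqrt2\,C'(\eps+\xi)$.

If $\eps=\xi=0$, then $G=P$. A row $u_i=\pm b_je_j$ has
$D_{ii}^{1/2}\ge\hat h(u_i)=b_j$, and the bound on $\tr D$ forces equality. So
$D=P\Pi^2P^\top$ and $Y=P\tilde S$. \qed

\section{Proof of Theorem~\ref{thm:lower}}
\label{ap:lower}

We use Fano's inequality, and bound the mutual information through a reference
density as in \cite{YB}. Rescale so that $x_t=\Theta\tilde s_t$. The function
\[
\varrho(U,U')=\min_P\frac1d\sum_i\|(U-PU')_{i,:}\|
\]
is a pseudometric, and $\err(W\Theta)=\varrho(W,\Theta^\top)$.

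\paragraph{Packing.}
Consider the skew-symmetric matrices $A$ with off-diagonal entries $\pm1$. For an
absolute constant $K_0\ge1$, at least half of them have $\|A\|\le K_0\sqrt d$
\cite[Theorem 4.4.5]{Ver}. A Hamming ball of radius $\frac14\binom d2$ in the upper
triangle holds at most a fraction $e^{-d(d-1)/16}$ of all of them. Greedy selection
therefore gives a family $\mathcal A$ of matrices with this norm bound such that
\[
\ln|\mathcal A|\ge\frac{d(d-1)}{16}-\ln2\ge\frac{d^2}{20},\qquad
\|A-A'\|_F^2\ge d(d-1)\ge\frac{d^2}2\quad(A\ne A').
\]
Put
\[
\gamma=\min\Big\{\frac1{5K_0^2},\frac d{200K_0T}\Big\},\qquad
\sigma=K_0\gamma\le\frac15,\qquad U_A=\exp(\gamma A/\sqrt d).
\]
Each $U_A$ is orthogonal, with $\|U_A-I\|\le\sigma$ and
$\|U_A-I-\gamma A/\sqrt d\|\le\sigma^2/2$. So for $A\ne A'$,
\[
\|U_A-U_{A'}\|_F\ge\gamma\sqrt{d/2}-\sigma^2\sqrt d\ge\gamma\sqrt d/2 .
\]
Every row of $U_A-U_{A'}$ has norm at most $2\sigma$. A row in which $P$ differs
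from $I$ would contribute at least $\sqrt2-2\sigma>2\sigma$, so $P=I$ attains the
minimum in $\varrho$. It follows that
\[
\varrho(U_A,U_{A'})\ge\frac{\|U_A-U_{A'}\|_F^2}{2\sigma d}\ge\frac\gamma{8K_0}.
\]

\paragraph{Information.}
Let $\Theta=U_A^\top$, and consider the probability density
\[
f(x)=\prod_{j=1}^d\frac{\exp(-(|x^{(j)}|-1)_+/\sigma)}{2(1+\sigma)} .
\]
A coordinate of one observation is $x^{(j)}=\Theta_{jj}\tilde s^{(j)}+\zeta_j$,
where $\zeta_j$ is independent of $\tilde s^{(j)}$ and $E\zeta_j^2\le\sigma^2$.
Since $|\tilde s^{(j)}|$ is uniform on $[0,1]$,
\[
E(|x^{(j)}|-1)_+\le E(|\tilde s^{(j)}|+|\zeta_j|-1)_+\le E\zeta_j^2/2\le\sigma^2/2 .
\]
The observation has density $2^{-d}$ on its support. Its Kullback--Leibler
divergence from $f$ is therefore at most $d\ln(1+\sigma)+d\sigma/2\le2d\sigma$. For
$A$ uniform on $\mathcal A$, this gives $I(A;X)\le2Td\sigma\le d^2/100$.

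By Fano's inequality, every guess of $A$ is wrong with probability at least
\[
1-\frac{d^2/100+\ln2}{d^2/20}\ \ge\ \frac12 .
\]
An estimate with $\varrho(W,U_A)<\gamma/(16K_0)$ determines $A$. The theorem
follows. \qed

\section{Proof of Proposition~\ref{prop:det}}
\label{ap:det}

Use the symmetric case of Lemma~\ref{lem:sample} with $\theta=0.1$ and $K=1.5$. For
a unit vector $u$, with $\delta=\delta(u)$, it gives
\[
h(u)+\eps\ge\|u\|_\infty+0.9\,r(v)+1.5\|w\| .
\]
If $\delta\le0.8$, then $\|u\|_\infty=\sqrt{1-\delta^2}\ge1-\delta/2$, and the right
side is at least $1+0.4\delta$. Otherwise $\|u\|_\infty<0.6$, so
$0.9\|v\|_1\ge1.5\|v\|^2$, and the right side is at least $1.5$. In both cases
\[
h(u)\ge1+0.4\delta-\eps\ge(1-\eps)(1+0.4\delta).
\]
In particular the samples span $\R^d$. Det-Max then maximizes $|\det\Psi|$ subject
to $h(\psi_i)\le1$ for the rows $\psi_i$ of $\Psi$. The identity is feasible, so an
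optimum has $|\det\Psi|\ge1$. With $\delta_i=\delta(\psi_i/\|\psi_i\|)$, Hadamard's
inequality gives
\[
1\ \ge\ |\det\hat\Psi|\ \ge\ \prod_i\|\psi_i\|^{-1}
\ \ge\ e^{-2\eps d}\prod_i(1+0.4\delta_i).
\]
As $\ln(1+0.4\delta)\ge\delta/3$ on $[0,1]$, we get $\sum_i\delta_i\le6\eps d$. So
at most $24\eps d$ rows have $\delta_i\ge1/4$.

Among the other rows of $\hat\Psi$, one that shares its nearest axis with an earlier
one is within $1/2$ of the span of that earlier row. It contributes a factor of at
most $1/2$ to $|\det\hat\Psi|$, so there are at most $3\eps d$ such rows. The
remaining rows lie within $\sqrt2\,\delta_i$ of signed basis vectors on distinct
axes. Hence $\err(\hat\Psi)\le(6\sqrt2+54)\eps\le63\eps$. \qed

\begin{thebibliography}{99}

\bibitem{PMC} C. Pehlevan, S. Mohan and D. B. Chklovskii, ``Blind nonnegative source
separation using biological neural networks,'' \emph{Neural Computation}, vol.~29,
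2017.

\bibitem{EP} A. T. Erdogan and C. Pehlevan, ``Blind bounded source separation using
neural networks with local learning rules,'' \emph{Proc. ICASSP}, 2020.
arXiv:2004.05479.

\bibitem{Pham} D.-T. Pham, ``Blind separation of instantaneous mixture of sources
based on order statistics,'' \emph{IEEE Trans. Signal Process.}, vol.~48, 2000.

\bibitem{Cruces} S. Cruces, ``Bounded component analysis of linear mixtures: A
criterion of minimum convex perimeter,'' \emph{IEEE Trans. Signal Process.},
vol.~58, 2010.

\bibitem{Erdogan} A. T. Erdogan, ``A class of bounded component analysis algorithms
for the separation of both independent and dependent sources,'' \emph{IEEE Trans.
Signal Process.}, vol.~61, 2013.

\bibitem{TE} G. Tatli and A. T. Erdogan, ``Polytopic matrix factorization:
Determinant maximization based criterion and identifiability,'' \emph{IEEE Trans.
Signal Process.}, vol.~69, 2021. arXiv:2202.09638.

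\bibitem{HH} J. Hu and K. Huang, ``Identifiable bounded component analysis via
minimum volume enclosing parallelotope,'' \emph{Proc. ICASSP}, 2023.

\bibitem{BPE} B. Bozkurt, C. Pehlevan and A. T. Erdogan, ``Biologically-plausible
determinant maximization neural networks for blind separation of correlated
sources,'' \emph{Proc. NeurIPS}, 2022. arXiv:2209.12894.

\bibitem{BGIB} B. Bozkurt, E. A. Gorguner, F. Innocenti and R. Bogacz, ``Normative
networks for source separation via local plasticity and dendritic computation,''
arXiv:2605.19965, 2026.

\bibitem{AY} A. Auddy and M. Yuan, ``Large dimensional independent component
analysis: Statistical optimality and computational tractability,''
arXiv:2303.18156, 2023.

\bibitem{IH} I. A. Ibragimov and R. Z. Has'minskii, \emph{Statistical Estimation:
Asymptotic Theory}, Springer, 1981.

\bibitem{SHL} M. Slawski, M. Hein and P. Lutsik, ``Matrix factorization with binary
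components,'' \emph{Proc. NIPS}, 2013. arXiv:1401.6024.

\bibitem{Plumbley} M. D. Plumbley, ``Conditions for nonnegative independent
component analysis,'' \emph{IEEE Signal Process. Lett.}, vol.~9, 2002.

\bibitem{MS} S. J. Montgomery-Smith, ``The distribution of Rademacher sums,''
\emph{Proc. Amer. Math. Soc.}, vol.~109, 1990.

\bibitem{GKKMR} O. Gu\'edon, F. Krahmer, C. K\"ummerle, S. Mendelson and H. Rauhut,
``On the geometry of polytopes generated by heavy-tailed random vectors,''
\emph{Commun. Contemp. Math.}, vol.~24, 2022.

\bibitem{BEHW} A. Blumer, A. Ehrenfeucht, D. Haussler and M. K. Warmuth,
``Learnability and the Vapnik--Chervonenkis dimension,'' \emph{J. ACM}, vol.~36,
1989.

\bibitem{YB} Y. Yang and A. Barron, ``Information-theoretic determination of minimax
rates of convergence,'' \emph{Ann. Statist.}, vol.~27, 1999.

\bibitem{Ver} R. Vershynin, \emph{High-Dimensional Probability}, Cambridge
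University Press, 2018.

\end{thebibliography}

\end{document}
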